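\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,enumerate,geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbf E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ed}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Per}{Per}
\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{The ideal glass transition in a lattice of coupled random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a multipartite random energy model whose parts sit on a $d$-dimensional lattice and interact only with their nearest neighbours. For $d\geq3$ and a large but fixed number of states per site, we prove that it has an ideal glass transition at a temperature $T_K>0$. As $T\downarrow T_K$ the configurational entropy vanishes, the point-to-set length diverges like its inverse, and the relaxation time of the heat-bath dynamics diverges at least as fast as $\exp(c(T-T_K)^{2-d})$. For $d=3$ this lower bound has the Vogel--Fulcher form. At $T_K$ the long-time overlap jumps, while the entropy is continuous. The mechanism is a synchronisation of the overlaps in space.

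\vspace{0.3cm}
\noindent{\bf MSC:} 82B44, 82C44, 60K35.
\end{abstract}

\maketitle

\section{Introduction}

Each part of a multipartite spin glass has its own overlap, and these overlaps tend to move together. This is the synchronisation found by Panchenko \cite{Pan}. Genovese and Tantari \cite{GT} exhibited it for coupled random energy models (REMs), which go back to \cite{FPV} and belong to the class solved in \cite{BK1,BK2}. In these works the number of parts is fixed and their size diverges. We take the opposite limit: the parts have a fixed size and fill a lattice.

This gives a short-range system on which to test the random first order theory of glasses \cite{AG,KTW,BB}. The theory considers a region whose surroundings are frozen in an equilibrium configuration. The region should remember that configuration if it is smaller than a {\em mosaic length} $\xi$, and forget it if it is larger. The length $\xi$ should be a negative power of a configurational entropy, which vanishes at a positive temperature, and the relaxation time should be exponential in a power of $\xi$. It has long been debated whether this can happen with short-range interactions. We prove that it does.

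Let $\Lambda:=(\Z/L\Z)^d$, with $L$ a power of two, and let $\Ed$ be the set of edges $(x,x+e_i)$. Each site carries a spin $\sigma_x\in\Z/2^N\Z$. Each edge $e$ carries a $2^N\times2^N$ matrix $J^e$, and all the entries are independent standard Gaussians. The Hamiltonian is
\begin{equation}
H_N(\sigma):=-\sqrt{\frac N{2d}}\sum_{e=(x,y)\in\Ed}J^e(\sigma_x,\sigma_y)\,,
\end{equation}
and $G:=Z^{-1}e^{-\beta H_N}$ is the Gibbs measure. We write $\beta_c:=2\sqrt{\log2}$ for the critical point of the REM. The symbols $\mathbb P$ and $\E$ refer to all the randomness present. The thermodynamic limit is $L\to\infty$ {\em at fixed $N$}.

Sample $\sigma$ from $G$. Given a cube $W$ of side $\ell$, sample $\sigma'$ from $G$ conditioned to agree with $\sigma$ outside $W$. The overlaps are $q_x:=1_{\{\sigma_x=\sigma'_x\}}$ and $q_W:=\ell^{-d}\sum_{x\in W}q_x$. Following \cite{BB,MS}, the point-to-set overlap and the mosaic length are
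$$
p_\ell(\beta):=\lim_L\E\, q_W\,,\qquad \xi(\beta):=\inf\{\ell\geq1:\ p_\ell(\beta)\leq1/2\}\,.
$$
We measure the configurational entropy, in the manner of Franz and Parisi \cite{FP}, by the cost of a large overlap:
$$
\Sigma(\beta):=\limsup_{\ell\to\infty}\,\lim_L\,-\frac1{N\ell^d}\,\E\log\mathbb P\left(q_W\geq1/2\mid J,\sigma\right).
$$
The limits in $L$ exist by Lemma \ref{L1}. Finally, let $\sigma(t)$ be the heat-bath dynamics started from $G$, in which each spin is resampled from its conditional law at rate one. The autocorrelation and the relaxation time are
$$
\Phi_\beta(t):=\limsup_L\mathbb P\left(\sigma_x(t)=\sigma_x(0)\right),\qquad\tau(\beta):=\inf\{t:\ \Phi_\beta(t)\leq1/2\}\,.
$$
We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

\begin{theorem}
Let $d\geq3$, let $I\subset(0,\infty)$ be a compact interval and let $\theta\in(0,1/8)$ satisfy $\beta_c\pm\theta\in I$. There are $M$ and $N_0$, depending only on $d,I,\theta$, such that the following holds for all $N\geq N_0$ and $\beta\in I$.
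\begin{enumerate}[i)]
\item Synchronisation: if $|z|_1\leq\ell/M$, then $\lim_L\ell^{-d}\sum_{x\in W}\mathbb P(q_x\neq q_{x+z})\leq\theta$.
\item Mosaic length: $p_\ell\geq1-\theta$ for $\ell\leq\xi/M$, and $p_\ell\leq\theta$ for $\ell\geq M\xi$. Moreover
\begin{equation}\label{mosaic}
\frac1{M\xi}\leq\Sigma\leq\frac M\xi\,.
\end{equation}
\item Activated dynamics:
$$
\Phi_\beta(t)\geq1-\theta\ \text{ for }\ t\leq e^{N(\xi^{d-2}/M-M)}\,,\qquad\Phi_\beta(t)\leq\theta\ \text{ for }\ t\geq e^{MN\xi^{d-1}}\,.
$$
\item Ideal glass transition: there is $\beta_K\in(\beta_c-\theta,\beta_c+\theta]$, depending on $N$, such that $\xi=\infty$ at $\beta_K$ and for $\beta\geq\beta_c+\theta$, whereas
\begin{equation}\label{diverge}
\frac1{M(\beta_K-\beta)}\leq\xi(\beta)<\infty\qquad\text{for }\beta<\beta_K\,.
\end{equation}
The limiting entropy per site is Lipschitz on $I$, so there is no latent heat.
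\end{enumerate}
\end{theorem}

In particular, for $\beta\in I$ with $\beta<\beta_K$,
$$
0<\Sigma(\beta)\leq M^2(\beta_K-\beta)\,,\qquad\exp\left(\frac{M^{1-d}N}{(\beta_K-\beta)^{d-2}}-MN\right)\leq\tau(\beta)<\infty\,.
$$
The long-time overlap $\Phi_\beta(\infty)$ is at most $\theta$ for these $\beta$, and at least $1-\theta$ at $\beta_K$. The relation (\ref{mosaic}) holds uniformly up to the transition. For this model it therefore selects the law $\xi\approx\Sigma^{-1}$ of the Kac limit \cite{FM} over the law $\xi\approx\Sigma^{-2/d}$ proposed in \cite{KTW}.

Three points remain open. We have no upper bound on $\xi$ in terms of $\beta_K-\beta$. The exponents $d-2$ and $d-1$ in iii) do not match. We also do not exclude that $\xi$ is finite somewhere in the window $(\beta_K,\beta_c+\theta)$.

The model with $d=1$, which has no transition at finite $N$, was used in \cite{FPR} to examine the mosaic picture. Its version in higher dimension was studied in \cite{BCTT} through an approximate mapping to a random field Ising model. Simulations of short-range Potts glasses have given evidence both against \cite{BKB} and for \cite{TH} a transition of this kind. General inequalities between length and time scales were proved in \cite{MS}, and the upper bound on $\tau$ in iii) is of that type. Recent rigorous work on spin glasses beyond mean field deals with long-range couplings \cite{LR1,LR2} or with the limit $d\to\infty$ \cite{EA}. We know of no earlier proof of (\ref{mosaic}), (\ref{diverge}) or the resulting divergence of $\tau$ for a finite-range model on $\Z^d$.

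We borrow several ideas. The law of the disorder given a Gibbs sample is log-concave. This fact is exploited in \cite{BM}, which adapts an earlier argument for the Sherrington--Kirkpatrick model, and in \cite{LR2}. The coarse graining of interfaces over all scales is modelled on \cite{FFS}, and their description up to a small volume on \cite{Bod}. Lemma \ref{L4} is a discrete relative of the density estimates for minimal surfaces.

\section{More on the Model}

We begin with a heuristic computation, which is not used in the proofs. Let $\beta<\beta_c$ and send $N\to\infty$ first. Changing all the spins of an equilibrium configuration in a set $V$ gains an entropy $N|V|\log2$. It costs $N\beta^2/4d$ for each of the $d|V|+|\partial V|/2$ edges touching $V$, where $\partial V$ is the set of edges with exactly one endpoint in $V$. The balance is
$$
\frac N4(\beta_c^2-\beta^2)|V|-\frac{N\beta^2}{8d}|\partial V|\,,
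$$
so cubes melt when their side exceeds $\beta^2/(\beta_c^2-\beta^2)$. At finite $N$ the volume term has unknown corrections, and near the transition these are much larger than the surface term. We shall make them cancel exactly, without computing them.

From now on everything is rigorous. The constants $c,C>0$ depend only on $d$ and $I$ and may change from line to line. We take $N$ large, and $L$ large in terms of $N$, $\beta$ and the cubes considered. Put $b:=\beta\sqrt{N/2d}$ and $X(\sigma):=\sum_eJ^e(\sigma_x,\sigma_y)$, so that $G=e^{bX}/Z$.

\subsection*{The disorder seen from a sample}
The gauge transformations $(T_\sigma J)^{e}(u,v):=J^{e}(u+\sigma_x,v+\sigma_y)$ preserve $Z$ and the law of $J$. Hence, if $\sigma$ is sampled from $G$, the law $\Q$ of $T_\sigma J$ has density
$$
\rho:=2^{N|\Lambda|}G(0)
$$
with respect to the Gaussian law. We write $\EQ$ for the expectation under $\Q$. Gauge invariant functions have the same law under the two measures. Since $\log Z$ is convex in $J$, the density $\rho$ is log-concave. The Bakry--\'Emery criterion and the Herbst argument \cite[Chapter 5]{Led} then give, for every Lipschitz function $F$,
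\begin{equation}\label{conc}
\EQ\, e^{t(F-\EQ F)}\leq e^{t^2\|F\|_{\rm Lip}^2/2}\,,\qquad t\in\mathbb R\,.
\end{equation}

Under $\Q$ the reference configuration is $0$. For $A\subset\Lambda$ let $G_A$ be $G$ conditioned on $\sigma=0$ outside $A$, with average $\langle\cdot\rangle_A$. Set
$$
D:=\{x:\ \sigma_x\neq0\}\,,\qquad j(A):=-\log G_A(0)\,.
$$
Then $1-p_\ell=\lim_L\EQ\langle|D|\rangle_W/|W|$. The function $j$ is additive over disjoint non-adjacent sets. If $f\geq0$ does not depend on $J$, then $\log\langle f\rangle_A$ depends only on the matrices $J^e$ touching $A$, and its gradient in each of them has norm at most $2b$. This applies in particular to $j(A)$ and $\log\rho$.

To estimate the cost of changing a few spins, define for $Y\subset\Lambda$
$$
\omega(Y):=|Y|+\sum_{e\text{ touching }Y}\sqrt N\left(\max_{u,v}|J^e(u,v)|-3\sqrt N\right)_+.
$$
This is gauge invariant, so Gaussian tails give $\EQ e^{\omega(Y)}\leq e^{C|Y|}$. Changing at most $k$ spins of $Y$ changes $bX$ by at most $CNk+C\omega(Y)$, and can be done in at most $2^{|Y|+Nk}$ ways. Thus, if $Y\subset W$ and every configuration of $\mathcal A'$ can be brought into $\mathcal A$ by such a change, then
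\begin{equation}\label{surgery}
\log G_W(\mathcal A')\leq\log G_W(\mathcal A)+CNk+C\omega(Y)\,.
\end{equation}

\begin{lemma}\label{L1}
If $F$ is a Lipschitz function of finitely many matrices $J^e$, then $\EQ F$ converges as $L\to\infty$.
\end{lemma}

\begin{proof}
Cut a torus $\Lambda'$ of side $L'>L$ into cubes of side $L$, and close each cube into a torus by redirecting the edges which leave it. Let $\Q'$ and $\Q''$ be the laws associated with the large torus and with the union of the small ones. Their log-densities differ by at most $2b\sum\max|J^e|$, the sum running over a fraction $1/L$ of the edges. So the relative entropy of $\Q''$ with respect to $\Q'$ is at most $CN|\Lambda'|/L$.

The average of the translates of $F$ has Lipschitz constant $O(|\Lambda'|^{-1/2})$. By (\ref{conc}) and the entropy inequality, its means under $\Q'$ and $\Q''$ differ by $O(L^{-1/2})$. These means are $\EQ_{L'}F$ and $\EQ_LF+O(1/L)$, with constants depending on $F$ and $N$ but not on $L'$. Hence the sequence is Cauchy.
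\end{proof}

\subsection*{Entropies}
Let $\Ent$ denote the Shannon entropy under the joint law of $(J,\sigma)$, and set
$$
s:=\frac{\Ent(\sigma|J)}{|\Lambda|}\,,\qquad\delta:=\frac{N\log2-s}d\,,\qquad\Delta(A):=s|A|-\EQ j(A)\,.
$$
Note that $\EQ j(A)=\Ent(\sigma_A|\sigma_{A^c},J)$. The translates of $A$ cover each site $|A|$ times, so Shearer's inequality gives
\begin{equation}\label{shearer}
\Ent(\sigma_A|J)\geq s|A|\,.
\end{equation}
Applied to $A^c$, this yields $\Delta(A)\geq0$. Applied to a cube $W$ of side $\ell$ with outer boundary $S$, it yields
\begin{equation}\label{area}
0\leq\Delta(W)\leq\Ent(\sigma_S|J)\leq2d\,\ell^{d-1}\Ent(\sigma_x|J)\leq CN\ell^{d-1}\,.
\end{equation}
By (\ref{area}) and Lemma \ref{L1}, $s$ converges as $L\to\infty$. We can therefore define
$$
\kappa_\ell(\beta):=\lim_L\frac{\Delta(W)}{N\ell^{d-1}}\in[0,C]\,.
$$
We will see that a cube is frozen when $\kappa_\ell$ is small. Fano's inequality, with $\sigma'_x$ as a guess for $\sigma_x$, reads
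\begin{equation}\label{fano}
\Ent(\sigma_x|\sigma_{W^c},J)\leq1+N\,\mathbb P(q_x=0)\,.
\end{equation}

\begin{lemma}\label{L2}
For all $r,\ell\geq1$ and $\beta,\beta'\in I$,
\begin{align}
&\kappa_r\leq C\left(r/\ell+1/N+1-p_\ell\right),\label{down}\\
&|\kappa_r(\beta)-\kappa_r(\beta')|\leq Cr|\beta-\beta'|\,.\label{lip}
\end{align}
Moreover $\lim_Ls$ is Lipschitz on $I$.
\end{lemma}

\begin{proof}
For (\ref{down}) we may assume $\ell\geq8r$. Let $Y$ be the intersection of $W$ with a uniformly shifted grid of coordinate hyperplanes of period $r+1$. Then $W\setminus Y$ is a union of non-adjacent boxes $B$, at least $c(\ell/r)^d$ of which are cubes of side $r$. The chain rule gives $\EQ j(W)=\Ent(\sigma_Y|\sigma_{W^c},J)+\sum_B\EQ j(B)$, whence
$$
\sum_B\Delta(B)\leq\Delta(W)+\sum_{x\in Y}\Ent(\sigma_x|\sigma_{W^c},J)\,.
$$
A site belongs to $Y$ with probability at most $d/r$. Averaging over the shift and using (\ref{area}) and (\ref{fano}), we get (\ref{down}).

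Next,
$$
\partial_b\EQ j(W)=\EQ\,\partial_bj(W)+{\rm Cov}_\Q\big(j(W),\,X(0)-\langle X\rangle_\Lambda\big)\,.
$$
The first term is at most $C\sqrt N|W|$ in absolute value. In the second we may replace $j(W)$ by the average of its translates, whose variance is at most $CN|W|^2/|\Lambda|$ by (\ref{conc}). The variance of $X(0)-\langle X\rangle_\Lambda$ is the mean variance of $X(\sigma)$ given $J$. This is at most the full variance ${\rm Var}_\Q X(0)\leq d|\Lambda|$. Hence $\EQ j(W)/|W|$ is $CN$-Lipschitz in $\beta$, for every $W$. By (\ref{area}) so is $\lim_Ls$, and (\ref{lip}) follows.
\end{proof}

\begin{lemma}\label{L3}
As $N\to\infty$ we have $s/N\to(\beta_c^2-\beta^2)_+/4$, uniformly in $L$ and $\beta\in I$. We also have $\Ent(\sigma_x|J)/N\to0$, uniformly in $L$ and $\beta\in I\cap[\beta_c+\theta,\infty)$.
\end{lemma}

\begin{proof}
Let $A_N:=(N|\Lambda|)^{-1}\E\log Z$. Let $A_{REM}$ equal $\log2+\beta^2/4$ for $\beta\leq\beta_c$ and $\beta\beta_c/2$ otherwise. Jensen's inequality and the monotonicity of $\beta^{-1}\log Z$ give $A_N\leq A_{REM}$.

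For the converse put $u:=\min(\beta,\beta_c)\sqrt{N/2d}$. A standard Gaussian exceeds $u-1$ with probability $p\geq e^{-u^2/2}$, so $2^Np^d\geq1$. Let $\mathcal M$ count the configurations with $J^e(\sigma_x,\sigma_y)\geq u-1$ on every edge. A set $A$ spans at most $d|A|$ edges. Summing over the set where two configurations agree, we obtain
$$
\frac{\E\mathcal M^2}{(\E\mathcal M)^2}\leq\sum_{A\subset\Lambda}(2^Np^d)^{-|A|}\leq2^{|\Lambda|}\,.
$$
So $\mathcal M\geq\E\mathcal M/2$ with probability at least $2^{-|\Lambda|-2}$, and in that case $\log Z\geq|\Lambda|(NA_{REM}-db-1)$. Gaussian concentration gives $A_N\geq A_{REM}-O(N^{-1/2})$. Since $A_N$ is convex and $A_{REM}$ is $C^1$, the derivatives converge as well, uniformly on $I$ and in $L$. The first claim follows from $s=N(A_N-\beta A_N')$.

The second claim uses the argument of \cite{GG} on a single edge $e=(x,y)$. Let $w:=G(\sigma_x=\sigma_y=0)$ and $\chi:=1-\EQ w$. Gaussian integration by parts gives
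$$
\EQ\big[J^e(0,0)w^{n-1}\big]=bn\,\EQ\big[w^{n-1}-w^n\big]\,,\qquad n\geq1\,.
$$
For $n=1$ this shows that $J^e(0,0)$ has mean $b\chi$ and that $A_N'=\beta\chi/2$. So $\chi\to\beta_c/\beta$, which stays away from $0$ and $1$. By (\ref{conc}), $J^e(0,0)$ has variance at most one. Therefore
$$
\EQ w^n=(1-\chi/n)\,\EQ w^{n-1}+O(1/b)\,.
$$
Every limit point of the law of $w$ is thus a Beta$(1-\chi,\chi)$ law with $0<\chi<1$, so $N^{-1}\log w\to0$ in probability. Since $\Q(w\leq4^{-N}e^{-t})\leq e^{-t}$, this also holds in mean. Finally $\Ent(\sigma_x|J)\leq-\EQ\log w$.
\end{proof}

By Lemma \ref{L3} there is $a>0$, depending only on $d$ and $I$, such that for large $N$
\begin{equation}\label{delta}
\delta\geq6aN\,.
\end{equation}

We shall use two isoperimetric inequalities \cite{BL}. A finite set $V\subset\Z^d$ satisfies $|V|\leq|\partial V|^{d/(d-1)}$. A cube containing at least $n$ points of both $V$ and $V^c$ contains at least $cn^{1-1/d}$ edges of $\partial V$.

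\section{Proof}

The theorem follows from one estimate, which says that the interface between $\{q_x=0\}$ and $\{q_x=1\}$ has a surface tension of order $N$ on every scale. Small droplets have positive density and must be disregarded. For a cube $W$ of side $\ell$ and $\lambda>0$ we therefore set
$$
\Per(D):=\min\{|\partial V|:\ V\subset W,\ |V\triangle D|\leq\lambda|W|\}\,,\qquad\Psi_W:=\log\big\langle e^{aN\Per(D)}\big\rangle_W\geq0\,.
$$

\begin{proposition}
Let $d\geq3$ and let $\lambda>0$ be small enough in terms of $d$ and $I$. For $N\geq N_0(d,I,\lambda)$, all $\beta\in I$ and all $\ell\geq1$,
$$
\lim_L\EQ\Psi_W\leq(\kappa_\ell+\lambda)N\ell^{d-1}\,.
$$
\end{proposition}

We prove this in the next three subsections. Starred constants $c_*,C_*$ may depend also on $\lambda$, and later on $\theta$ and $\eps$. They never depend on $N$, $\beta$, $L$ or the size of a cube. For a cube $B$, we denote by $B^{(h)}$ the cube enlarged by $h$ in every direction.

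\subsection{Regular interfaces}
Put $\alpha:=d-\frac{21}{20}$. For $r=1,2,4,\dots$, let $\mathcal N_r(V)$ be the number of dyadic cubes of side $r$ which contain an endpoint of an edge of $\partial V$.

\begin{lemma}\label{L4}
There is $K=K(d,\lambda)$ such that for every $D\subset W$ there is $V\subset W$ with the following properties:
\begin{enumerate}[a)]
\item $|V\triangle D|\leq\lambda|W|$;
\item at most $\lambda|\partial V|$ edges of $\partial V$ have an endpoint in $V\triangle D$;
\item $\mathcal N_r(V)\leq K|\partial V|\,r^{-\alpha}$ for every dyadic $r\leq\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in $\Z^d$. Colour $D$ black and its complement white. Put $\lambda_r:=\lambda'r^{-1/20}$, where $\lambda'$ is small in terms of $d$ and $\lambda$. Let $B$ be a dyadic cube of side $r\leq\ell$, and write $B^*:=B^{(4r)}$. We say that a colour is {\em rare} at $B$ if it occurs in $B$ and has at most $\lambda_rr^d$ points in $B^*$. In that case some layer $B^{(h+1)}\setminus B^{(h)}$ with $0\leq h<r$ has at most $\lambda_rr^{d-1}$ points of that colour. To {\em clear} $B$ means to paint this $B^{(h)}$ in the other colour. A clearing changes at most $\lambda_rr^d$ sites and creates at most $\lambda_rr^{d-1}$ bicoloured edges.

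In a first pass we clear, one at a time, cubes at which white is rare, until there are none. In a second pass we do the same for black. Let $V$ be the final black set. If white is rare at $B$, then $B^{(r)}\subset W$, since otherwise $B^*$ would contain $r^d$ points outside $W$. So the black set stays in $W$, and every cleared cube meets $W$. Each pass is monotone, so it clears each cube at most once. At most $C\sum_r\lambda_r|W|\leq C\lambda'|W|$ sites are changed, which gives a).

We claim that, in the final colouring, each site has at least $\lambda_rr^d$ sites of its own colour within distance $Cr$, for every dyadic $r\leq\ell$. For black sites this is the stopping rule of the second pass. For the set $A_1$ of sites which were white after the first pass, it is the stopping rule of that pass.

Any other white site lies in the region painted for some cube $B$ of the second pass, of side $r'$ say. Suppose that $B^*$ meets no region painted for a larger cube of that pass. Then the whole pass changes at most $C\lambda'r'^d$ sites of $B^*$. As $B^*$ was almost entirely white when $B$ was cleared, it must meet $A_1$. So from $B$ we can move either to a point of $A_1$ or to a larger cleared cube. The sides grow geometrically along such moves. Within distance $Cr$ we therefore reach a point of $A_1$ or a white cube of side at least $r$, and the claim follows.

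By isoperimetry, each endpoint of $\partial V$ has at least $c\lambda_r^{1-1/d}r^{d-1}$ edges of $\partial V$ within distance $Cr$. Hence
$$
\mathcal N_r(V)\leq C\lambda_r^{1/d-1}r^{1-d}|\partial V|\,,
$$
which gives c). Repainting an endpoint of a bicoloured edge makes that edge monochromatic. So every edge counted in b) was created by a clearing. At most $C\mathcal N_r(V)$ clearings of side $r$ are close enough to $\partial V$ to contribute. The number of these edges is thus at most $C\sum_r\lambda_r^{1/d}|\partial V|$, which gives b).
\end{proof}

\subsection{An additive entropy field}
A {\em cell} is a site or an edge. The site $x$ and the edges $(x,x+e_i)$ are {\em based} at $x$. For $A\subset\Ed$ let $i(A):=\log\E[\rho\,|\,J^e,\,e\in A]$ be the log-density of the marginal of $\Q$ on $A$. For a set of cells $A$ put
$$
\psi(A):=i(A\cap\Ed)+j(A\cap\Lambda)\,.
$$
The mean $\EQ\psi(A)$ increases with $A$. The function $\psi(A)$ depends only on the edges which belong to $A$ or touch one of its sites, and it is $4b$-Lipschitz in each of their matrices. Moreover
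\begin{equation}\label{total}
i(\Ed)+j(\Lambda)=N|\Lambda|\log2\,,\qquad\EQ j(\Lambda)=s|\Lambda|\,,\qquad\EQ i(\Ed)=\delta|\Ed|\,.
\end{equation}

For $U\subset\Lambda$ let $\Ed_U$ be the set of edges inside $U$, let $S$ be the set of sites of $U$ adjacent to $U^c$, and put $U^\circ:=U\setminus S$. With $\pi_U:=\mathbb P(\sigma_S=0\,|\,J^e,\,e\in\Ed_U)$ we have
\begin{equation}\label{pi}
\psi(\Ed_U\cup U^\circ)=N|U|\log2+\log\pi_U\,.
\end{equation}
Indeed, condition on the matrices of $\Ed_U$. Given $\sigma_S=0$, the probability of $\sigma_{U^\circ}=0$ is $e^{-j(U^\circ)}$. Given $\sigma_U$, the other spins are uniform, by gauge invariance outside $U$. So $\sigma=0$ has conditional probability $\pi_Ue^{-j(U^\circ)}2^{-N|U^c|}$, which is (\ref{pi}).

A {\em $1$-block} is a single cell. For $r=2,4,\dots,L$, an {\em $r$-block} is the set of cells based in a dyadic cube of side $r$. Order the cells so that every block is an interval. For a set of cells $\Gamma$ and $y\in\Gamma$ define
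$$
\eta^\Gamma_y:=\psi(\Gamma\cap\{y'\leq y\})-\psi(\Gamma\cap\{y'<y\})\,.
$$
We write $\eta_y$ when $\Gamma$ is the set of all cells, and $\eta(A):=\sum_{y\in A}\eta_y$. Other functions of the cells are summed with the same notation.

\begin{lemma}\label{L5}
Let $r<R<L$ be powers of two. Let $\hat\eta_y:=\eta_y^\Gamma$, where $\Gamma$ is the $R$-block of $y$, and put $t_y:=\EQ\eta_y-\EQ\hat\eta_y$.
\begin{enumerate}[a)]
\item For every set of cells $A$ we have $\EQ\exp\frac12(\psi(A)-\eta(A))\leq1$.
\item We have $t_y\geq0$ and $\sum_yt_y\leq CN|\Lambda|/R$.
\item If $A$ is a union of $n$ $r$-blocks and $v:=C\sqrt NR^dr^{-d/2}$, then
$$
\EQ\exp\frac{\EQ\eta(A)-\eta(A)-t(A)}{v}\leq e^n\,.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For an edge $y$, the quantity $e^{\eta_y^\Gamma}$ is the conditional density of $J^y$ under $\Q$, given the earlier edges of $\Gamma$. Revealing the edges in increasing order, we get
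\begin{equation}\label{mart1}
\EQ\exp\sum_{y\in A}(\eta_y^{\Gamma_y}-\eta_y)=1\qquad\text{for }A\subset\Ed\text{ and arbitrary sets }\Gamma_y\ni y\,.
\end{equation}
For a site $y$, return to the pair $(J,\sigma)$. Then $e^{\eta^\Gamma_y-\eta_y}$ becomes the ratio of conditional probabilities $G(\sigma_y|\sigma_{>y})/G(\sigma_y|\sigma_{>y},\sigma_{\Lambda\setminus\Gamma})$. Reveal $J$, then the spins outside $\Gamma$, and then the spins of $\Gamma$ in decreasing order. Each ratio has conditional mean one, so
\begin{equation}\label{mart2}
\EQ\exp\sum_{y\in A}(\eta_y^{\Gamma}-\eta_y)=1\qquad\text{for }A\subset\Gamma\cap\Lambda\,.
\end{equation}
Since $\psi(A)=\eta^A(A)$, part a) follows by the Cauchy--Schwarz inequality.

Jensen's inequality in (\ref{mart1}) and (\ref{mart2}) gives $t_y\geq0$. An $R$-block $\Gamma$ based in the cube $U$ contains $\Ed_U\cup U^\circ$. Also, $-\EQ\log\pi_U$ is a conditional entropy of $\sigma_S$. Hence (\ref{pi}) gives $\EQ\psi(\Gamma)\geq NR^d\log2-CNR^{d-1}$. Summing over the $R$-blocks and using (\ref{total}), we get b).

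The numerator in c) equals $[\EQ\hat\eta(A)-\hat\eta(A)]+[\hat\eta(A)-\eta(A)]$. Blocks are intervals, so each $r$-block contributes to $\hat\eta(A)$ a difference of two values of $\psi$. This difference involves at most $CR^d$ edges, and each edge is involved for at most $C(R/r)^d$ blocks. Therefore $\|\hat\eta(A)\|^2_{\rm Lip}\leq CNnR^{2d}r^{-d}$, and (\ref{conc}) applies to the first bracket.

For the second bracket, split the dyadic cubes of side $R$ into $2^d$ classes of mutually non-adjacent cubes. Since $j$ is additive, for a site $y$ we have $\hat\eta_y=\eta^\Gamma_y$ with $\Gamma$ the union of the class of $y$. By (\ref{mart1}) and (\ref{mart2}), the second bracket is a sum of $2^d+1$ variables whose exponentials have mean one. H\"older's inequality now gives c).
\end{proof}

Translations and cyclic permutations of the axes generate a group which preserves $\Q$ and is transitive on the sites and on the edges. Each element $g$ transports the blocks and their order, and so defines fields $\eta^g$ and $t^g$. Let $\bar\eta$ and $\bar t$ be their averages over $g$. By (\ref{total}) and Lemma \ref{L5} b),
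\begin{equation}\label{means}
\EQ\bar\eta_y=s\ \text{ on sites},\qquad\EQ\bar\eta_y=\delta\ \text{ on edges},\qquad\bar t_y\leq CN/R\,.
\end{equation}
By convexity, Lemma \ref{L5} a) also holds for $\bar\eta$.

\subsection{Surface tension}
We now prove the Proposition. Call a non-empty set $V\subset W$ {\em regular} if it satisfies Lemma \ref{L4} c). For such a set write $m:=|\partial V|$ and $n_r:=\lceil Kmr^{-\alpha}\rceil$. Since $\mathcal N_r(V)\geq1$, we have $n_r\leq2Kmr^{-\alpha}$ for $r\leq\ell$.

The cubes counted by $\mathcal N_{r'}(V)$ for $r\leq r'\leq\ell$ form a forest of bounded degree, with at most $Cn_r$ nodes and at most $C$ possible roots. Therefore
\begin{equation}\label{count}
\text{given }n_r=n,\text{ the family of cubes counted by }\mathcal N_r(V)\text{ takes at most }e^{Cn}\text{ values.}
\end{equation}
Taking $r=1$, we see that there are at most $e^{C_*m}$ regular sets with a given $m$.

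We say that variables $\zeta_V$ are {\em small} if $\EQ\exp(\zeta_V/(C\sqrt N))\leq e^{Cm}$ for every regular $V$. A sum of boundedly many small variables is small. Summing over $V$ and using $x_+\leq e^x$, we see that small variables satisfy
\begin{equation}\label{small}
\EQ\max_V\big(\zeta_V-C_*\sqrt Nm\big)_+\leq C\sqrt N\,.
\end{equation}

\smallskip
{\em Step 1: one interface.} Let $U:=\Lambda\setminus V$, with $S$ and $U^\circ$ as above. Let $\mathcal C_V$ be the event that $\sigma=0$ on $S$ and $\sigma\neq0$ at every site of $V$ adjacent to $U$. Let $Z_U$ be the partition function on $U$ with only the edges $\Ed_U$, and let $\gamma_U$ be the probability of $\sigma_S=0$ in that system. Let $F(\sigma_S)$ be the logarithm of the partition function on $V$ with boundary condition $\sigma_S$. Let $F^{\neq}$ be defined as $F(0)$, but with the sum restricted as in $\mathcal C_V$. Then
$$
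\log G(\mathcal C_V)=\log\gamma_U+F^{\neq}-\log(Z/Z_U)\,.
$$

Let $\bar F$ be the Gaussian average of $F(\sigma_S)$ over the matrices of $\partial V$. It is gauge invariant and does not depend on $\sigma_S$. By Jensen's inequality, the same average of $\log(Z/Z_U)$ is at least $\bar F$. Both $\log(Z/Z_U)$ and $F^{\neq}$ are $b\sqrt m$-Lipschitz in these matrices. Since $\bar F-\log(Z/Z_U)$ is gauge invariant, Gaussian concentration shows that it is small.

On $\partial V$, the function $F^{\neq}$ involves only the entries which pair the value $0$ in $U$ with a non-zero value in $V$. It is increasing in these entries. They do not occur in $X(0)$, so $\rho$ is decreasing in them. By Harris' inequality, an increasing and a decreasing function of independent variables are negatively correlated. We apply it with all the other entries fixed. The Gaussian average of $F^{\neq}$ is at most $\bar F$, so
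$$
\EQ\, e^{t(F^{\neq}-\bar F)}\leq e^{t^2b^2m/2}\,,\qquad t\geq0\,.
$$
Thus $F^{\neq}-\bar F$ is small.

Next, $\EQ[\gamma_U/\pi_U]=1$. Indeed, in terms of $(J,\sigma)$ the denominator is the conditional law of $\sigma_S$ given the matrices of $\Ed_U$, and the numerator is another law determined by these matrices. Altogether, $\log G(\mathcal C_V)-\log\pi_U$ is small.

On $\mathcal C_V$ the sums over $V$ and over $U^\circ$ factorise, so
$$
\log G_W(\mathcal C_V)=\log G(\mathcal C_V)+j(\Lambda)-j(U^\circ)+j(U^\circ\cap W)-j(W)\,.
$$
By (\ref{total}) and (\ref{pi}), the right side equals a small variable plus
$$
N|V|\log2+\psi\big(\Ed_U\cup(U^\circ\cap W)\big)-i(\Ed)-j(W)\,.
$$
By Lemma \ref{L5} a), we may replace $\psi$ by $\bar\eta$ at the price of another small variable. Note that $\bar\eta(\Ed)=i(\Ed)$. Put $\mathcal B:=(\Ed\setminus\Ed_U)\cup(W\setminus U^\circ)$. This set contains $V$ and exactly $d|V|+m/2$ edges, so (\ref{means}) gives
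$$
\EQ\bar\eta(\mathcal B)\geq(s+d\delta)|V|+\delta m/2=N|V|\log2+\delta m/2\,.
$$
The volume terms cancel. For some small $\zeta_V$ we obtain
\begin{equation}\label{one}
\log G_W(\mathcal C_V)\leq-\frac{\delta m}2+\big[\bar\eta(W)-j(W)\big]+\big[\EQ\bar\eta(\mathcal B)-\bar\eta(\mathcal B)\big]+\zeta_V\,.
\end{equation}
The first bracket does not depend on $V$ and has mean $\Delta(W)$. By Lemma \ref{L5} a), its positive part has mean at most $\Delta(W)+2$.

\smallskip
{\em Step 2: the second bracket.} For each $g$, partition $\mathcal B$ into maximal blocks of the transported structure. Let $A^g_r$ be the union of the $r$-blocks of this partition; only $r\leq\ell$ occurs. The parent of a maximal block contains a cell based outside $V$ and a cell based within distance one of $V$. Hence $A^g_r\subset\mathcal Z_r$, where $\mathcal Z_r$ is the set of cells based within distance $Cr$ of the cubes counted by $\mathcal N_r(V)$. The set $\mathcal Z_r$ does not depend on $g$, and $|\mathcal Z_r|\leq Cn_rr^d$. So $A^g_r$ consists of at most $Cn_r$ blocks. By (\ref{count}), it takes at most $e^{Cn}$ values given $g$ and $n_r=n$.

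We apply Lemma \ref{L5} with $R=R(r)$ the least power of two not smaller than $R_0r^{11/10}$, where $R_0\geq2$ is chosen below. The corresponding $v=v_r$ is at most $C\sqrt NR_0^dr^{3d/5}$. We sum the bound c) over $n$ and over the values of $A^g_r$, as for (\ref{small}). This gives variables $\Xi^g_r\geq0$, not depending on $V$, with $\EQ\Xi^g_r\leq v_r$ and
$$
\EQ\eta^g(A^g_r)-\eta^g(A^g_r)\leq t^g(\mathcal Z_r)+Cv_rn_r+\Xi^g_r\,.
$$
Now average over $g$ and sum over dyadic $r\leq\ell$. By (\ref{means}),
\begin{equation}\label{fluct}
\EQ\bar\eta(\mathcal B)-\bar\eta(\mathcal B)\leq\frac{CKNm}{R_0}\sum_rr^{-1/20}+CKR_0^d\sqrt Nm\sum_rr^{3d/5-\alpha}+\Xi\,,
\end{equation}
where $\Xi\geq0$ does not depend on $V$ and $\EQ\Xi\leq C\sqrt NR_0^d\ell^{3d/5}$. Here the dimension is essential: since $d\geq3$, we have $3d/5<\alpha<d-1$, so both series converge. We fix $R_0$ so large that the first term is at most $aNm/3$.

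\smallskip
{\em Step 3: summation.} Let $V(\sigma)$ be the set which Lemma \ref{L4} associates with $D$. If $V(\sigma)=V\neq\emptyset$, then by part b) of that lemma we can bring $\sigma$ into $\mathcal C_V$ by changing at most $2\lambda m$ spins. These spins lie in $W$ and at endpoints of $\partial V$. By (\ref{surgery}), the cost is $C\lambda Nm$ plus a small variable. We take $\lambda$ so small that $C\lambda\leq a/3$.

Combining (\ref{delta}), (\ref{small}), (\ref{one}) and (\ref{fluct}), we get for large $N$ and all regular $V$
$$
\log G_W\big(V(\sigma)=V\big)\leq-2aNm+\Xi'\,,\qquad\Xi'\geq0\,,\qquad\EQ\Xi'\leq\Delta(W)+C_*\sqrt N\ell^{d-1}\,.
$$
Since $\Per(D)\leq|\partial V(\sigma)|$,
$$
e^{\Psi_W}\leq1+e^{\Xi'}\sum_{m\geq1}e^{(C_*-aN)m}\leq2e^{\Xi'}\,.
$$
This proves the Proposition.\qed

\subsection{Freezing and melting}
Fix $\eps\leq\theta/4$, small enough in terms of $d,I,\theta$. Put $\lambda:=\eps^3$ and then take $N$ large. Define
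$$
\xi_*(\beta):=\inf\{\ell\geq1:\ \kappa_\ell(\beta)>\eps\}\,.
$$

For any finite $V$, at most $|z|_1|\partial V|$ sites $x$ satisfy $1_V(x)\neq1_V(x+z)$. So at most $2\lambda|W|+|z|_1\Per(D)$ sites satisfy $q_x\neq q_{x+z}$. The Proposition and Jensen's inequality give $\EQ\langle\Per(D)\rangle_W\leq C\ell^{d-1}$. This proves i).

\smallskip
{\em Small cubes freeze.} Let $\ell<\xi_*$. We have $\|\Psi_W\|^2_{\rm Lip}\leq CN\ell^d$, so the Proposition and (\ref{conc}) give
\begin{equation}\label{good}
\Q\big(\Psi_W>2\eps N\ell^{d-1}\big)\leq e^{-c_*N\ell^{d-2}}\,.
\end{equation}
If $\Psi_W\leq2\eps N\ell^{d-1}$, then isoperimetry and Markov's inequality give
\begin{equation}\label{stiff}
G_W\Big(|D|>\big(\lambda+u^{d/(d-1)}\big)\ell^d\Big)\leq e^{(2\eps-au)N\ell^{d-1}}\,,\qquad u>0\,.
\end{equation}
With $u=3\eps/a$ we obtain
\begin{equation}\label{frozen}
1-p_\ell\leq C\eps^{d/(d-1)}\leq\eps\qquad\text{for }\ell<\xi_*\,.
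\end{equation}

\smallskip
{\em Large cubes melt.} Suppose that $r:=\xi_*$ is finite. Let $\ell\geq C_*r$ and put $T:=\ell^d/r$. We show that
\begin{equation}\label{melt}
\EQ\log G_W\big(|W\setminus D|\geq\theta|W|/2\big)\leq-c_*NT\,.
\end{equation}
First, Markov's inequality gives
\begin{equation}\label{melt1}
\log G_W\big(\Per(D)>\lambda T\big)\leq-a\lambda NT+\Psi_W\,,\qquad\EQ\Psi_W\leq CN\ell^{d-1}\,.
\end{equation}

Let $\mathcal A$ be the event that $|W\setminus D|\geq\theta|W|/2$ and $\Per(D)\leq\lambda T$. Fix $\sigma\in\mathcal A$ and a set $V$ attaining $\Per(D)$. Tile $\Z^d$ by cubes of side $r+2$, with a uniform shift. Select the tiles which lie in $W$ and whose lowest corner is not in $V$. Let $n$ be their number and $Y$ the union of their outermost layers.

The quantity $nr^{d-1}$ is at most $T$, and its mean over the shift is at least $c\theta T$. The mean of $|Y\cap(D\setminus V)|$ is at most $C\lambda T$. For each of the at most $Cr^{d-1}$ vectors $z$ leading from the corner of a tile to its outermost layer, at most $Cr|\partial V|$ sites $x\notin V$ have $x+z\in V$. So the mean of $|Y\cap V|$ is at most $C|\partial V|\leq C\lambda T$. Consequently some shift satisfies
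$$
nr^{d-1}\geq c\theta T\,,\qquad|Y\cap D|\leq C\lambda T/\theta\,.
$$

Now fix a set $Y$ which can arise in this way. Apply (\ref{shearer}) to the union of its tiles, and subtract the conditional entropies of their interiors. This gives $\Ent(\sigma_Y|J)\geq n\eps Nr^{d-1}$. Conditioning on $\sigma_{W^c}$ amounts to conditioning on $2d\ell^{d-1}$ spins, so
$$
\EQ\log G_W(\sigma_Y=0)=-\Ent(\sigma_Y|\sigma_{W^c},J)\leq-c\eps\theta NT+CN\ell^{d-1}\,.
$$
There are at most $(r+2)^d2^{(\ell/r)^d}\leq e^{C\ell^d/r^2}$ such sets, and each has $|Y|\leq CT$. By (\ref{conc}), the largest deviation of $\log G_W(\sigma_Y=0)$ from its mean has expectation at most $C\sqrt NT$. Also $\EQ\max_Y\omega(Y)\leq CT$. Setting the spins of $Y\cap D$ to zero and using (\ref{surgery}), we get
\begin{equation}\label{melt2}
\log G_W(\mathcal A)\leq-\big(c\eps\theta-C\lambda/\theta\big)NT+\Xi''\,,\qquad\Xi''\geq0\,,\qquad\EQ\Xi''\leq CN\ell^{d-1}+C\sqrt NT\,.
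\end{equation}
The coefficient in parentheses is positive for small $\eps$, and $\ell^{d-1}=Tr/\ell$. So (\ref{melt1}) and (\ref{melt2}) imply (\ref{melt}) when $\ell/r$ and $N$ are large enough.

By (\ref{conc}), the logarithm in (\ref{melt}) exceeds half of the right side with probability at most $e^{-c_*N}$. Hence
\begin{equation}\label{molten}
p_\ell\leq2\theta/3\qquad\text{for }\ell\geq C_*\xi_*\,.
\end{equation}
Together with (\ref{frozen}), this gives $\xi_*\leq\xi\leq C_*\xi_*$ and the first part of ii).

\smallskip
{\em The configurational entropy.} The lower bound in (\ref{mosaic}) follows from (\ref{melt}). For the upper bound, note first that $\Sigma\leq\log2$, which settles the case $\xi_*=1$. Otherwise take any $r<\xi_*$ and $\ell\geq r^2$. Let $W'\subset W$ be a union of non-adjacent cubes of side $r$ with $|W\setminus W'|\leq C|W|/r$. Then
$$
G_W\big(|D|\leq|W|/2\big)\geq G_W\big(\sigma_{W\setminus W'}=0\big)\,G_{W'}\big(|D|\leq|W|/2\big)\,.
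$$
Minus the logarithm of the first factor has mean at most $CN|W|/r$, as this mean is an entropy. By (\ref{frozen}) and Markov's inequality, the second factor is at least $1/2$ with probability at least $1/2$. By (\ref{conc}), minus its logarithm then has mean at most $C\sqrt{N|W|}$. Thus $\Sigma\leq C/r$, and ii) is proved.

\subsection{Dynamics}
{\em Slow relaxation.} If $\xi_*\leq2$, the first part of iii) follows for large $M$ from $\Phi_\beta(t)\geq e^{-t}$. Otherwise let $B$ be a cube of side $r$, with $2r<\xi_*$. For $0\leq h\leq r/2$ let $S_h$ be the outer boundary of $B^{(h)}$. These sets are disjoint and lie in $B^{(r)}$, which is a union of $3^d$ translates of $B$.

Given $J$, call $\sigma$ {\em good} if for all these $h$ we have $\omega(S_h)\leq\eps Nr^{d-1}$ and $T_\sigma J$ lies outside the event in (\ref{good}) for the cube $B^{(h)}$. A Gibbs sample fails to be good with probability at most $e^{-c_*Nr^{d-2}}$.

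We claim that two good configurations which differ at no more than $2\cdot3^d\eps r^d$ sites of $B^{(r)}$ differ at no more than $\eps r^d$ sites of $B$. Indeed, for some $h$ they differ at no more than $C\eps r^{d-1}$ sites of $S_h$. The two conditional Gibbs measures which they induce on $B^{(h)}$ are then within a factor $e^{C_1\eps Nr^{d-1}}$ of each other, with $C_1=C_1(d,I)$. Apply (\ref{stiff}) to both, with $u=(C_1+3)\eps/a$. Under the first measure, each of the two exceptional events has probability at most $e^{-\eps Nr^{d-1}}<1/2$. So some configuration on $B^{(h)}$ is within Hamming distance $C\eps^{d/(d-1)}r^d$ of both. For small $\eps$ this proves the claim.

Let $P(t)$ be the probability that $\sigma(0)$ and $\sigma(t)$ differ at more than $\eps r^d$ sites of $B$. The process, averaged over $J$, is stationary in time and space. By the claim,
$$
P(2t)\leq2\cdot3^dP(t)+2e^{-c_*Nr^{d-2}}\,.
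$$
A spin changes only when it is updated, so $P(e^{-N})\leq(e^{1-N}/\eps)^{\eps r^d}\leq e^{-c_*Nr^{d-2}}$. Iterating, $P(2^ke^{-N})\leq C^ke^{-c_*Nr^{d-2}}$. After decreasing $c_*$, this is at most $\eps$ for all $k\leq c_*Nr^{d-2}$. At these times $\Phi_\beta\geq1-2\eps$. By reversibility $\Phi_\beta$ is non-increasing, so the bound holds at all earlier times too. We may take $r\geq\xi_*/4$, or $r$ arbitrarily large if $\xi_*=\infty$. This gives the first part of iii).

\smallskip
{\em Eventual relaxation.} Let $\xi_*$ be finite, and let $W$ be a cube of side $\ell=\lceil C_*\xi_*\rceil$, so that (\ref{molten}) holds. Let $-\mathcal L$ be the generator of the dynamics, and $-\mathcal L_W$ the generator of the updates in $W$. On $L^2(G)$ we have $\mathcal L\geq\mathcal L_W\geq0$, hence
$$
e^{-t\mathcal L}\leq(1+t\mathcal L)^{-1}\leq(1+t\mathcal L_W)^{-1}\,.
$$
Test this inequality on $1_{\{\sigma_x=u\}}$, sum over $u$, and average over $x\in W$ and $J$. We get
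\begin{equation}\label{resolvent}
\Phi_\beta(t)\leq p_\ell+\E\,(1+t\gamma)^{-1}\,,
\end{equation}
where $\gamma$ is the least spectral gap of the dynamics in $W$ over all boundary conditions.

We bound $\gamma$ by canonical paths \cite{Sin}. Suppose that every pair of configurations is joined by a path of length at most $|W|$. Then $1/\gamma$ is at most $|W|$ times the largest ratio between the total weight of the pairs using a transition and the stationary flow through it.

We join two configurations by changing the spins in lexicographic order. Given a transition at the site $x$, a pair using it is determined by the complementary configuration, which agrees with the first member before $x$ and with the second from $x$ on. Exchanging the two members before $x$ changes their total energy only on edges touching a set $Y_x$ of at most $C\ell^{d-1}$ sites, in which we include $x$. The rate of the transition is at least $e^{-CN-C\omega(Y_x)}$. Therefore
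$$
\log(1/\gamma)\leq CN\ell^{d-1}+C\max_{x\in W}\omega(Y_x)\,.
$$
The right side has mean at most $CN\ell^{d-1}$. By Markov's inequality, the last term in (\ref{resolvent}) is at most $\theta/3$ for $t\geq e^{C_*N\ell^{d-1}}$. With (\ref{molten}), this completes the proof of iii).

\subsection{The transition}
Let $\mathcal G:=\{\beta\in I:\ \xi_*(\beta)=\infty\}$, which is also the set where $\xi=\infty$. By (\ref{area}) and Lemma \ref{L3}, it contains $I\cap[\beta_c+\theta,\infty)$.

If $\beta\in\mathcal G$, then (\ref{area}), (\ref{fano}) and (\ref{frozen}) give $\lim_Ls\leq1+\eps N$, on letting $\ell\to\infty$. For $\beta\leq\beta_c-\theta$, Lemma \ref{L3} gives instead $s\geq\theta N/3$. Since $\eps\leq\theta/4$, it follows that $\mathcal G\subset(\beta_c-\theta,\infty)$.

Let $\beta'\in\mathcal G$. We let $\ell\to\infty$ in (\ref{down}) and use (\ref{frozen}). For every $r$,
$$
\kappa_r(\beta')\leq C/N+C\eps^{d/(d-1)}\leq\eps/2\,.
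$$
By (\ref{lip}), $\kappa_r(\beta)\leq\eps$ whenever $Cr|\beta-\beta'|\leq\eps/2$. Hence
$$
\xi(\beta)\geq\xi_*(\beta)\geq\frac{c\,\eps}{{\rm dist}(\beta,\mathcal G)}\,,\qquad\beta\in I\,.
$$
In particular $\mathcal G$ is closed, and $\beta_K:=\min\mathcal G$ satisfies (\ref{diverge}). The statement on the entropy is part of Lemma \ref{L2}. This proves iv) and the Theorem.\qed

\end{document}
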